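\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bmm}{\mathbf{m}}
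\newcommand{\bA}{\mathbf{A}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\dLM}{\mathbf{d}^{\mathrm{LM}}}
\newcommand{\an}{\mathsf{a}}

\title{\bf Exact Gauss-Newton Optimization\\ with Determinantal Replay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Exact Gauss-Newton (EGN) method takes its gradient and its curvature from one mini-batch. The two are correlated, so at fixed batch size and damping its mean step need not vanish at a minimizer. We remove this defect without altering the step, by carrying a determinantal sample of each batch over to the next. At frozen weights, the equilibrium mean of the step is then the full-batch Levenberg-Marquardt direction. Our main theorem treats moving weights. Consider least squares on $N$ examples, with a nonconvex model whose first two derivatives are bounded near a sublevel set. For any positive damping and any mean number $1\le b\le N/2$ of fresh examples, $T$ steps with a suitable learning rate bring the average squared norm of the full-batch direction to $O(\sqrt{\mu/(bT)})$ with high probability, once $T$ exceeds a polynomial threshold. Here $\mu$ bounds the ridge leverage of an example. The norm of the Jacobian is absent from the rate and enters the threshold only through its logarithm. For cross-entropy with bounded Lipschitz Jacobians, we prove a rate whose constant does not depend on the number of classes. For interpolating linear models of full rank, unit steps converge linearly, on some problems exponentially faster than with independent batches.
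\end{abstract}

\section{Introduction}

Second-order methods promise to train models at a speed that is not dictated by the sharpest directions of the loss. Mini-batch Gauss-Newton methods make their steps affordable. In particular, the EGN method of Korbit, Adeoye, Bemporad and Zanon~\cite{egn} obtains the damped direction from a linear system whose order is the number of Jacobian rows in the batch.

The solve is exact, but the direction is biased, because the inverse curvature and the gradient depend on the same examples. The convergence proof in~\cite{egn} relies on an assumption that forces the mean direction to descend. This assumption can fail even for linear regression, where the mean direction vanishes at a reweighted least-squares solution~\cite{chung,reblock}. Its authors leave the removal of the correlation to future work. They also name the cost of many classes as a major obstacle.

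One can use separate batches for gradient and curvature, but the step then ceases to be a regularized projection and can behave very differently~\cite{sng}. One can also let the damping grow, but the step then approaches a gradient step. We ask whether the EGN step itself, with a fixed small batch and fixed damping, can be made to converge at a rate that reflects its use of curvature.

It can, if the batch is not discarded entirely. The matrix that EGN factorizes defines a determinantal point process (DPP) on the rows of the batch. We draw one sample from it and add these rows to the next fresh batch. We call this \emph{determinantal replay}. It needs no pass over the data, and only row indices are carried between iterations.

We make the following contributions.
\begin{itemize}
\item At frozen weights, we show that the batches form a Markov chain whose equilibrium mean direction is the full-batch Levenberg-Marquardt (LM) direction. The mean number of retained rows is the effective dimension. We bound the relaxation time and the long-run variance through leverage (Theorem~\ref{thm:frozen}).
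\item Our main result is convergence for smooth nonconvex least squares, with one weight update per batch and no assumption on the correlation (Theorem~\ref{thm:mse}). It holds for every damping $\lambda>0$ and every $1\le b\le N/2$, with a learning rate of order $T^{-1/2}$ and $T$ large enough. Where mini-batch prox-linear bounds contain $\bar\sigma^2/\lambda$, with $\bar\sigma$ a bound on the Jacobian, ours contains the leverage, which is never larger and can be arbitrarily smaller.
\item For cross-entropy with bounded Lipschitz Jacobians, we prove convergence while sampling individual classes. Our bounds on the rate and on the number of backward passes do not involve the number of classes (Theorem~\ref{thm:ce}).
\item For interpolating linear models of full rank, we prove a linear rate with unit steps (Theorem~\ref{thm:linear}) and give an exponential separation from independent batches.
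\end{itemize}

\section{Related Work}

Solving the damped Gauss-Newton system in the row space of the batch underlies both~\cite{ren} and~\cite{egn}. Table~\ref{tab:survey} groups convergence guarantees for such methods by how they handle the correlation.

\begin{table}[t]
\centering\small
\caption{Treatments of the correlation between gradient and curvature}
\label{tab:survey}
\begin{tabular}{lccl}
\toprule
Approach & One batch & Fixed damping & Requirement\\
\midrule
EGN~\cite{egn} & yes & yes & descent is assumed\\
Independent batches~\cite{fgn} & no & yes & a second batch\\
Prox-linear~\cite{davis,deng} & yes & no & damping of order $\sqrt{T/b}$\\
Volume sampling~\cite{sng} & yes & yes & an exact global sample at each iterate\\
This paper & yes & yes & rows retained from the last batch\\
\bottomrule
\end{tabular}
\end{table}

The closest work is that of Goldshlager, Hu and Lin~\cite{sng}. They prove global convergence when each batch is a new volume sample from the full Jacobian. They offer this as a theoretical proxy, since the samplers need many rows of that Jacobian for each batch, and they suggest that cheaper Markov chain or oversampling versions might exist. We construct a scheme of this kind and analyze the joint motion of chain and weights.

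That determinantal sampling removes least-squares bias is known~\cite{dw,dm,mutny}. In particular, the equilibrium identity in Theorem~\ref{thm:frozen}(a) is the Bernoulli form of an identity of Derezi\'nski, Bartan, Pilanci and Mahoney~\cite{surrogate}, whose sampler preprocesses the whole matrix. Our chain at frozen weights is likewise a version of known ones: the domain sparsification walk~\cite{ad,alv} and, on complements, the field dynamics~\cite{field}. Anari, Liu and Vuong~\cite{alv} bound the mixing time of the fixed-size walk up to logarithmic factors. We need a spectral gap without such factors, and prove it in the exterior algebra formalism of~\cite{lyons}. A number operator is also used for a different Poincar\'e inequality in~\cite{chafai}.

For linear models EGN is a regularized block Kaczmarz method. Fast rates on consistent systems are known after a Hadamard transform~\cite{kpp}, or with a fixed set of rows imposed at every step~\cite{lok}. For classification, \cite{fgn} reaches one row per example by dropping part of the curvature, and its guarantee requires independent batches. Our class sampling follows the Gauss-Newton-Bartlett estimator~\cite{sophia}.

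The proofs also use the Moreau envelope as in~\cite{davis}, the Poisson equation as in~\cite{bmp,karimi}, and an operator comparison in the spirit of~\cite{leon}.

\section{Preliminaries}

Vectors and matrices are set in boldface, and $\|\cdot\|$ is the Euclidean or operator norm. We minimize
\[
\cL(\bw)=\frac1N\sum_{i=1}^N\ell(\by_i,\Phi_i(\bw)),\qquad \bw\in\rr^d,
\]
where the output $\Phi_i:\rr^d\to\rr^c$ on example $i$ is twice continuously differentiable, with Jacobian $\bJ_i$. We fix $\lambda>0$ and $1\le b\le N/2$, and assume $\cL_0:=\cL(\bw_0)>0$.

\subsection{The Full-Batch Direction}

Let $\bg=\nabla\cL$ and $\bH=\frac1N\sum_i\bJ_i^\top\mathbf Q_i\bJ_i$, where $\mathbf Q_i$ is the Hessian of $\ell$ in the output. Define
\[
\dLM=-(\bH+\lambda\bI)^{-1}\bg,\qquad \|\bx\|_*^2=\bx^\top(\bH+\lambda\bI)^{-1}\bx .
\]
We measure stationarity by $\|\lambda\dLM\|$, as is customary for prox-linear methods. It controls the gradient, since $\|\bg\|\le(1+\|\bH\|/\lambda)\|\lambda\dLM\|$. The effective dimension $d_\lambda=\tr\bH(\bH+\lambda\bI)^{-1}$ and the number $Z=\det(\bI+\bH/\lambda)$ satisfy
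\begin{equation}\label{eq:logZ}
d_\lambda\le\log Z\le d_\lambda\bigl(1+\log(1+\|\bH\|/\lambda)\bigr),
\end{equation}
as one checks for each eigenvalue.

\subsection{Rows and Mini-Batches}

We describe both losses by a finite set $\cZ$ of \emph{rows}. Row $z$ has a vector $\bu_z\in\rr^d$, a residual $r_z$ and a probability $\theta_z\in(0,\frac12]$. All three may depend on $\bw$, and
\begin{equation}\label{eq:rows}
\sum_z\theta_z=b,\qquad\sum_z\theta_z\bu_z\bu_z^\top=\bH,\qquad\sum_z\theta_zr_z\bu_z=\bg .
\end{equation}
A \emph{fresh batch} $F$ contains each $z$ independently with probability $\theta_z$. Its law is denoted by $\Theta$. For $B\subseteq\cZ$, stack the $\bu_z^\top$ and $r_z$, $z\in B$, into $\bU_B$ and $\br_B$. The EGN direction is
\begin{equation}\label{eq:egn}
\bd(\bw,B)=-\bU_B^\top(\bU_B\bU_B^\top+\lambda\bI)^{-1}\br_B
=\operatorname*{arg\,min}_{\bx}\ \|\br_B+\bU_B\bx\|^2+\lambda\|\bx\|^2 .
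\end{equation}
We will also use
\[
\kappa=\max_z\|\bu_z\|_*^2,\qquad
s=\min_{\bx}\sum_z\theta_z(r_z+\bu_z^\top\bx)^2+\lambda\|\bx\|^2=\sum_z\theta_zr_z^2-\|\bg\|_*^2 .
\]

\paragraph{Regression} For $c=1$ and $\ell=\frac12(\Phi_i-y_i)^2$, the rows are the examples, with
\[
\theta_i=b/N,\qquad\bu_i=\nabla\Phi_i/\sqrt b,\qquad r_i=(\Phi_i-y_i)/\sqrt b .
\]
Then \eqref{eq:egn} is the direction of~\cite{egn}.

\paragraph{Multi-class Classification} For softmax cross-entropy, let $\bp_i$ be the predicted probabilities and $\by_i$ the one-hot label. The rows are the pairs $(i,k)$ of an example and a class, with
\[
\theta_{ik}=\frac b{3N}\Bigl(p_{ik}+y_{ik}+\frac1c\Bigr),\quad
\bu_{ik}=\sqrt{\frac{p_{ik}}{N\theta_{ik}}}\,\bJ_i^\top(\be_k-\bp_i),\quad
r_{ik}=\frac{-y_{ik}}{\sqrt{N\theta_{ik}p_{ik}}} .
\]
Here $\be_k$ is a coordinate vector, and \eqref{eq:rows} holds because $\mathbf Q_i=\sum_kp_{ik}(\be_k-\bp_i)(\be_k-\bp_i)^\top$. Each row costs one backward pass. Example $i$ contributes to $F$ with probability at most $b/N$. Hence $F$ can be drawn by preselecting examples with that probability and thinning, at a mean cost of $b$ forward passes.

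\subsection{Determinantal Sampling}

For a batch $B$, define a law on its subsets by
\[
\nu_B(R)=\frac{\det(\bU_R\bU_R^\top/\lambda)}{D(B)},\qquad D(B)=\det(\bI+\bU_B\bU_B^\top/\lambda),
\]
where the empty determinant is $1$. This is the DPP with kernel $\bK_B=\bI-\lambda(\bU_B\bU_B^\top+\lambda\bI)^{-1}$. We use three standard facts~\cite{kt}. The inclusion probabilities are the diagonal entries of $\bK_B$. The size $|R|$ is distributed as a sum of independent Bernoulli variables with total mean $\tr\bK_B$. Given $\bK_B$, a sample costs $O(|B|^3)$ operations.

\section{Algorithm}

Algorithm~\ref{alg:replay} states the method. The scaling of the rows is determined by $b$ and is not adjusted to $|B_t|$.

\begin{algorithm}[H]
\caption{EGN with determinantal replay}\label{alg:replay}
\begin{algorithmic}[1]
\STATE \textbf{Input:} weights $\bw_0$, damping $\lambda$, learning rate $\alpha$, fresh batch size $b$.
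\STATE Draw $B_0\sim\Theta$ at $\bw_0$
\FOR{$t=0,\dots,T-1$}
\STATE Evaluate $\bU_{B_t},\br_{B_t}$ at $\bw_t$ and factorize $\bU_{B_t}\bU_{B_t}^\top+\lambda\bI$
\STATE Draw $R_t\sim\nu_{B_t}$ and $F_t\sim\Theta$ independently, both at $\bw_t$
\STATE $\bw_{t+1}\leftarrow\bw_t+\alpha\,\bd(\bw_t,B_t)$ and $B_{t+1}\leftarrow R_t\cup F_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

We first freeze $\bw$ and omit it. For linearly independent rows $R$, let $\bmm(R)=-\bU_R^\top(\bU_R\bU_R^\top)^{-1}\br_R$, with $\bmm(\emptyset)=0$. The following formulas are known (cf.~\cite{dw,mutny}).

\begin{lemma}\label{lem:dpp}
For any $\bU_B$ and $\br_B$, and $R\sim\nu_B$,
\[
\EE\,\bmm(R)=\bd(B),\qquad
\lambda\EE\|\bmm(R)\|^2\le\min_{\bx}\ \|\br_B+\bU_B\bx\|^2+\lambda\|\bx\|^2 .
\]
\end{lemma}
\begin{proof}
Put $\bL=\bU_B\bU_B^\top/\lambda$. Expand $\det(\bI+\bL+\varepsilon\br_B\by^\top)$ in principal minors and differentiate at $\varepsilon=0$:
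\[
\sum_{R\subseteq B}\by_R^\top\operatorname{adj}(\bL_R)\br_R=D(B)\,\by^\top(\bI+\bL)^{-1}\br_B .
\]
If $\bL_R$ is singular, then $\operatorname{adj}(\bL_R)\bU_R=0$. Taking $\by=\bU_B\bx$ therefore gives the first claim. For $\by=\br_B$ the singular terms are nonnegative, and $\br_B^\top(\bI+\bL)^{-1}\br_B$ is the stated minimum.
\end{proof}

Let $P=P_{\bw}$ be the transition kernel of $B_t\mapsto B_{t+1}$.

\begin{theorem}\label{thm:frozen}
At frozen weights, $P$ is reversible with respect to $\pi(B)=D(B)\Theta(B)/Z$, and the following hold.
\begin{enumerate}
\item[(a)] $\EE_\pi\bd(B)=\dLM$ and $\EE_\pi|B|\le b+d_\lambda$.
\item[(b)] On mean-zero functions in $L^2(\pi)$, the spectrum of $P$ lies in $[0,\,2\kappa/(1+2\kappa)]$.
\item[(c)] The long-run variance $v=\langle\bd-\dLM,(I+P)(I-P)^{-1}(\bd-\dLM)\rangle_\pi$ satisfies
\[
\lambda v\le4\kappa s,\qquad
\lambda v\le(1+4\kappa)\Bigl(\|\bg\|_*^2+\sum_z\theta_zr_z^2\|\bu_z\|_*^2\Bigr).
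\]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\nu(R)=Z^{-1}\det(\bU_R\bU_R^\top/\lambda)\prod_{z\in R}\theta_z$. This is the DPP on all of $\cZ$ built from the vectors $\sqrt{\theta_z}\bu_z$. Its inclusion probabilities are $\eta_z=\theta_z\|\bu_z\|_*^2$, which sum to $d_\lambda$. Draw $R\sim\nu$ and $F\sim\Theta$ independently, and put $B=R\cup F$. A pair $R\subseteq B$ has probability
\[
Z^{-1}\det(\bU_R\bU_R^\top/\lambda)\,\Theta(B)=\pi(B)\nu_B(R).
\]
Thus $P\phi=\EE[\,\EE[\phi\,|\,R]\,|\,B]$, which is self-adjoint and positive semidefinite on $L^2(\pi)$.

(a) Scaling $(\bu_z,r_z)$ by $\sqrt{\theta_z}$ leaves $\bmm(R)$ unchanged. Lemma~\ref{lem:dpp}, applied to $\nu_B$ and to $\nu$, gives
\begin{equation}\label{eq:tower}
\bd(B)=\EE[\bmm(R)\,|\,B],\qquad\EE\,\bmm(R)=\dLM,\qquad\lambda\EE\|\bmm(R)\|^2\le s .
\end{equation}
This proves the identity, and $|B|\le|F|+|R|$ proves the size bound.

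(b) For a function $\phi$ of the batch, put $\psi(S)=\EE\phi(S\cup F)$ and $\partial_z\psi(S)=\psi(S\cup\{z\})-\psi(S)$. Given $R$, the covariance of $\phi(R\cup F)$ with $1_{z\in F}$ is $\theta_z\partial_z\psi(R)$. These indicators are independent, so Bessel's inequality gives $\Var(\phi\,|\,R)\ge\sum_z\theta_z(\partial_z\psi(R))^2$. Lemma~\ref{lem:poincare} in the Appendix and $\eta_z\le\kappa\theta_z$ now yield
\[
\Var_\nu\psi\le2\kappa\,\EE\Var(\phi\,|\,R)=2\kappa(\Var_\pi\phi-\Var_\nu\psi).
\]
For mean-zero $\phi$ we have $\langle\phi,P\phi\rangle_\pi=\Var_\nu\psi$, which proves (b).

(c) For a vector, let $\Var$ denote the trace of the covariance. By (b), $v\le(1+4\kappa)\Var_\pi\bd$. The maps $\EE[\cdot\,|\,R]$ and $\EE[\cdot\,|\,B]$ are adjoint, so they have the same norm on mean-zero functions. Hence \eqref{eq:tower} gives $\lambda\Var_\pi\bd\le2\kappa s/(1+2\kappa)$, and the first bound follows.

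For the second, consider
\[
\det\begin{pmatrix}\lambda\bI+\bU_B^\top\bU_B&\bU_B^\top\br_B\\\br_B^\top\bU_B&\|\br_B\|^2\end{pmatrix}
=\lambda^dD(B)\bigl(\|\br_B\|^2-\|\bU_B\bd\|^2-\lambda\|\bd\|^2\bigr).
\]
Each row contributes a matrix of rank at most one, so the determinant is affine in each $1_{z\in B}$. Its mean under $\Theta$ is therefore the determinant of the mean matrix, namely $\lambda^dZs$. Consequently
\[
\lambda\EE_\pi\|\bd\|^2\le\EE_\pi\|\br_B\|^2-s\le\sum_z(\theta_z+\eta_z)r_z^2-s=\|\bg\|_*^2+\sum_z\eta_zr_z^2 .\qedhere
\]
\end{proof}

\subsection{Comparison to Existing Methods}

An iteration costs $|B_t|$ backward passes and $O(|B_t|^2d+|B_t|^3)$ further operations. This is the order of an EGN iteration on the same number of rows. Independent volume sampling would need a new global sample at every iterate, whereas replay makes a single transition.

Replay also makes accumulation valid. At frozen weights and in equilibrium, the average of $n$ successive directions estimates $\dLM$ with mean squared error at most $v/n$, since all autocovariances are nonnegative. Averaging over independent uniform batches leaves the bias unchanged.

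\section{Convergence Analysis}

When the weights move, the chain is not in equilibrium, and the iterate is correlated with the retained rows. We control both effects under one of the following assumptions.

\begin{assumption}[Regression]\label{ass:mse}
There are constants $\beta,\bar\sigma,\bar r$ and $\mu\ge1$ with the following properties, for every $i$. On $\{\cL\le4\cL_0\}$ we have $|\Phi_i-y_i|\le\bar r$. Within distance $4\sqrt{\cL_0/\lambda}$ of that set,
\[
\|\nabla^2\Phi_i\|\le\beta,\qquad\|\nabla\Phi_i\|\le\bar\sigma,\qquad\|\nabla\Phi_i\|_*^2\le\mu .
\]
\end{assumption}

\begin{assumption}[Classification]\label{ass:ce}
On $\rr^d$, each $\bJ_i$ has norm at most $\bar\sigma>0$ and is $\beta$-Lipschitz.
\end{assumption}

Assumption~\ref{ass:mse} holds for every linear model, and for every twice continuously differentiable model for which the sublevel set is bounded. The bounds $\bar r$ and $\mu$ impose no further restriction, because $\bar r=\sqrt{8N\cL_0}$ is always admissible and $\|\nabla\Phi_i\|_*^2\le\min\{N,\bar\sigma^2/\lambda\}$.

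\subsection{A Descent Lemma}

The next lemma serves both losses. Its hypotheses do not bound $\|\bu_z\|$ polynomially in $M$, which is what keeps the Jacobian norm out of Theorem~\ref{thm:mse}.

\begin{lemma}\label{lem:descent}
Let $V\ge0$ and $\bq$ satisfy
\begin{equation}\label{eq:semiconcave}
V(\bw+\bx)\le V(\bw)+\langle\bq(\bw),\bx\rangle+\tfrac\Lambda2\|\bx\|^2\qquad\text{for all }\bw,\bx .
\end{equation}
Let $V(\bw_0)\le V_0$ and $\cW=\{V\le4V_0\}$. Suppose that $M\ge2$, that $\lambda,\Lambda,V_0,\bar v\in[1/M,M]$, and that the following hold on $\cW$.
\begin{enumerate}
\item[(C1)] The numbers $b$, $\kappa$, $\log Z$ and $\log(1/\theta_z)$ are at most $M$.
\item[(C2)] $\|\bd(\bw,B)\|\le M(1+|B|)^2$. If $\varepsilon=\|\bw-\bw'\|\le1$, then $\|\bd(\bw,B)-\bd(\bw',B)\|\le M(1+|B|)^2\varepsilon$, $\|\bu_z(\bw)-\bu_z(\bw')\|\le M\varepsilon$ and $\sum_z|\theta_z(\bw)-\theta_z(\bw')|\le M\varepsilon$.
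\item[(C3)] $\cG:=-\langle\bq,\dLM\rangle\ge\max\{\frac23\lambda\|\dLM\|^2,\ \|\bq\|^2/M\}$ and $v\le\bar v+M\|\dLM\|$.
\end{enumerate}
There is an absolute constant $C$ with the following property. If $\delta\in(0,1)$, $T\ge(M/\delta)^C$ and $\alpha=\sqrt{2V_0/(\Lambda\bar vT)}$, then with probability at least $1-\delta$ all iterates lie in $\cW$ and
\[
\frac1T\sum_{t<T}\lambda\|\dLM(\bw_t)\|^2\le\sqrt{\frac{8V_0\Lambda\bar v}T},\qquad
\frac1T\sum_{t<T}|B_t|\le b+1+\max_{t<T}d_\lambda(\bw_t).
\]
\end{lemma}
\begin{proof}
Below, $C$ denotes absolute constants, and $X\lesssim Y$ means $X\le M^CY$. The exponents $k$ range over a fixed finite set. Put $[B]=1+|B|$ and $\varrho=2M/(1+2M)$. We may assume $\alpha\le1$.

Call a scalar or vector function $f(\bw,B)$ \emph{tame} if its norm and its Lipschitz constant in $\bw\in\cW$ are $\lesssim[B]^C$. Given the norm bound, only pairs at distance at most $1$ need to be checked. Thus $\bd$ is tame, and so are sums and inner products of tame functions.

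\emph{Step 1: batch sizes.} Fix $\bw\in\cW$. By \eqref{eq:logZ}, at most $2d_\lambda\le2M$ eigenvalues of $\bH$ exceed $\lambda$. The component of $\bu_z$ orthogonal to their eigenvectors has squared norm at most $2\lambda\kappa$. So $\bU_B\bU_B^\top/\lambda$ is a sum of two positive semidefinite matrices, one of rank at most $2M$ and one of trace at most $2M|B|$. Weyl's inequalities and the concavity of $x/(1+x)$ give
\[
\tr\bK_B\le2M+\varrho|B| .
\]
A sum of independent Bernoulli variables with mean $m$ has $k$th moment at most $(m+k)^k$. Hence the next batch $B'$ satisfies
\begin{equation}\label{eq:drift}
\EE[\,|B'|^k\,|\,B]^{1/k}\le\varrho|B|+3M+k .
\end{equation}
Iterating with Minkowski's inequality shows that $P_{\bw}^j[\,\cdot\,]^k(B)\lesssim[B]^k$, uniformly in $j$. Letting $j\to\infty$ gives $\EE_\pi[B]^k\lesssim1$.

\emph{Step 2: dependence of the kernel on the weights.} We claim that if $\|f(B)\|\le[B]^k$, then
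\begin{equation}\label{eq:kernel}
\|(P_{\bw}-P_{\bw'})f(B)\|\lesssim[B]^{k+1}\|\bw-\bw'\|\qquad(\bw,\bw'\in\cW).
\end{equation}
By Step 1 we may assume $\|\bw-\bw'\|\le1$. Interpolate the vectors $\bu_z$ linearly between their values at $\bw$ and $\bw'$. For independent rows $R$, the derivative of $\log\det(\bU_R\bU_R^\top)$ is
\[
2\sum_{z\in R}\langle\bU_R^\top(\bU_R\bU_R^\top)^{-1}\be_z,\dot\bu_z\rangle .
\]
By Lemma~\ref{lem:dpp} with $\br_B=\be_z$, its mean absolute value under $\nu_B$ is at most $2\lambda^{-1/2}\sum_{z\in B}\|\dot\bu_z\|$. A vanishing Gram determinant is at its minimum and has derivative zero. Therefore
\[
\sum_R|\dot\nu_B(R)|\le4\lambda^{-1/2}\sum_{z\in B}\|\dot\bu_z\|\lesssim|B|\,\|\bw-\bw'\| .
\]
Next interpolate the $\theta_z$ linearly. Both $\EE f(R\cup F)$ and its partial derivative in any $\theta_z$ have norm at most $2\EE(2+|B|+|F|)^k\lesssim[B]^k$. With (C2), this proves \eqref{eq:kernel}. In particular, $P_{\bw}f$ is tame whenever $f$ is.

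\emph{Step 3: the Poisson equation.} Since $D(B)\ge1$ and $1-\theta_z\ge e^{-2\theta_z}$, we have $\pi(B)\ge e^{-3M[B]}$. If $\|f(B)\|\le[B]^k$, then Step 1 and Theorem~\ref{thm:frozen}(b) give
\[
\|P^jf(B)-\EE_\pi f\|\lesssim\min\bigl\{[B]^k,\ \varrho^j\pi(B)^{-1/2}\bigr\}.
\]
The sum of these bounds over $j\ge0$ is $\lesssim[B]^{k+1}$. So the unique solution of
\[
(I-P)\hat f=f-\EE_\pi f,\qquad\hat f(\emptyset)=0,
\]
obeys $\|\hat f(B)\|\lesssim[B]^{k+1}$.

Now let $f$ be tame, and solve this equation at each $\bw$. Up to a term that is constant in $B$,
\[
(I-P_{\bw})(\hat f_{\bw}-\hat f_{\bw'})=f_{\bw}-f_{\bw'}+(P_{\bw}-P_{\bw'})\hat f_{\bw'} .
\]
The same estimate and \eqref{eq:kernel} show that $\hat f$ is tame. Moreover, $\bar f(\bw):=\EE_{\pi}f_{\bw}=(f_{\bw}+P_{\bw}\hat f_{\bw})(\emptyset)$ has norm and Lipschitz constant $\lesssim1$ on $\cW$. This applies to $\bar\bd=\dLM$. From (C3) we get $\|\bq\|\le M\|\dLM\|$, and hence
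\begin{equation}\label{eq:small}
\|\bq\|+\|\dLM\|\lesssim\min\{1,\sqrt{\cG}\}\qquad\text{on }\cW .
\end{equation}

\emph{Step 4: corrected iterates.} Put $\bw_{-1}=\bw_0$, $B_{-1}=\emptyset$ and $\hat f_t=\hat f(\bw_{t-1},B_t)$. Define
\[
\tilde\bw_t=\bw_t+\alpha\hat\bd_t,\qquad
\tau=\min\bigl(\{T\}\cup\{t:\bw_t\notin\cW\text{ or }\tilde\bw_t\notin\cW\}\bigr).
\]
Then $\tau$ is a stopping time for the batches. Let $Y_t$ denote any quantity of the form $M^C([B_{t-1}]+[B_t]+[B_{t+1}])^C$. Since \eqref{eq:drift} holds at every $\bw\in\cW$, we have $\EE[Y_t^k1_{t<\tau}]\lesssim1$.

For tame $f$ and $t<\tau$, the Poisson equation and $\|\bw_t-\bw_{t-1}\|\le\alpha Y_t$ give
\begin{equation}\label{eq:decomp}
f(\bw_t,B_t)=\bar f(\bw_t)+\xi_t^f+\hat f_t-\hat f_{t+1}+O(\alpha Y_t).
\end{equation}
Here $\xi_t^f=\hat f_{t+1}-P_{\bw_t}\hat f(\bw_t,B_t)$ is a martingale difference of norm at most $Y_t$. Summing, and using $\alpha\lesssim T^{-1/2}$,
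\begin{equation}\label{eq:lln}
\EE\Bigl\|\sum_{t<\tau}\bigl(f(\bw_t,B_t)-\bar f(\bw_t)\bigr)\Bigr\|\lesssim\sqrt T .
\end{equation}
For $f=\bd$, write $\xi_t=\xi_t^{\bd}$. Since $\dLM$ is Lipschitz on $\cW$, \eqref{eq:decomp} becomes
\begin{equation}\label{eq:corrected}
\tilde\bw_{t+1}=\tilde\bw_t+\alpha\bigl(\dLM(\tilde\bw_t)+\xi_t\bigr)+O(\alpha^2Y_t).
\end{equation}

\emph{Step 5: descent.} Let $\bq_t=\bq(\tilde\bw_t)$ and $\cG_t=\cG(\tilde\bw_t)$. For $t<\tau$, \eqref{eq:semiconcave}, \eqref{eq:small} and \eqref{eq:corrected} imply
\[
V(\tilde\bw_{t+1})\le V(\tilde\bw_t)-\alpha\cG_t+\alpha\langle\bq_t,\xi_t\rangle+\tfrac12\Lambda\alpha^2\|\xi_t\|^2+Y_t\bigl(\alpha^2\sqrt{\cG_t}+\alpha^3\bigr).
\]
The conditional mean of $\|\xi_t\|^2$ is the tame function $P\|\hat\bd\|^2-\|P\hat\bd\|^2$ at $(\bw_t,B_t)$. Its equilibrium mean is $\langle(I-P)\hat\bd,(I+P)\hat\bd\rangle_\pi=v$. By \eqref{eq:lln} and the orthogonality of martingale differences,
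\[
\EE\Bigl|\sum_{t<\tau}\bigl(\|\xi_t\|^2-v(\bw_t)\bigr)\Bigr|\lesssim\sqrt T .
\]
Also, $v(\bw_t)\le\bar v+Y_t(\sqrt{\cG_t}+\alpha)$ by (C3). Collect the terms in $\sqrt{\cG_t}$ and use $\alpha^2Y_t\sqrt{\cG_t}\le\alpha\cG_t/10+3\alpha^3Y_t^2$. Since $\frac12\Lambda\alpha^2T\bar v=V_0$, summation gives
\begin{equation}\label{eq:sum}
V(\tilde\bw_\tau)+0.9\,\alpha\sum_{t<\tau}\cG_t\le2V_0+\mathcal M+\mathcal E,\qquad
\mathcal M=\alpha\sum_{t<\tau}\langle\bq_t,\xi_t\rangle .
\end{equation}
The remainder $\mathcal E$ includes the bound on $V(\tilde\bw_0)-V(\bw_0)$ from \eqref{eq:semiconcave}, and $\EE|\mathcal E|\lesssim\alpha+\alpha^2\sqrt T+\alpha^3T\lesssim T^{-1/2}$.

\emph{Step 6: no exit occurs.} Taking expectations in \eqref{eq:sum} gives $\EE\sum_{t<\tau}\cG_t\lesssim\sqrt T$. By \eqref{eq:small}, $\|\bq_t\|^2\lesssim\sqrt{\cG_t}$. The Cauchy-Schwarz inequality then yields
\[
\EE\mathcal M^2\lesssim\alpha^2\,\EE\sum_{t<\tau}\sqrt{\cG_t}\,Y_t\lesssim\alpha^2\sqrt{T\cdot\sqrt T}\lesssim T^{-1/4}.
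\]
Moreover, $\EE\max_{t\le\tau}\|\tilde\bw_t-\bw_t\|^8\lesssim\alpha^8T\lesssim T^{-3}$. Apply Markov's inequality to these bounds, and to \eqref{eq:lln} with $f=|B|$. Outside an event of probability $\lesssim T^{-1/4}$,
\[
|\mathcal M+\mathcal E|\le\frac{V_0}{10},\qquad
\max_{t\le\tau}\|\tilde\bw_t-\bw_t\|\le T^{-1/3},\qquad
\sum_{t<\tau}\bigl(|B_t|-b-d_\lambda(\bw_t)\bigr)\le T .
\]
Take the exponent in $T\ge(M/\delta)^C$ large enough. The exceptional probability is then at most $\delta$. On the complement, $V(\tilde\bw_\tau)\le2.1V_0$, and \eqref{eq:semiconcave} and \eqref{eq:small} give $V(\bw_\tau)\le4V_0$. Thus $\tau=T$, and the bound on the batch sizes follows.

Finally, \eqref{eq:sum} and (C3) give $\frac1T\sum_{t<T}\lambda\|\dLM(\tilde\bw_t)\|^2\le3.5V_0/(\alpha T)$. Replacing $\tilde\bw_t$ by $\bw_t$ changes the square root of the left side by $\lesssim T^{-1/3}$. The square root of the right side is at least $M^{-C}T^{-1/4}$. So the bound holds at $\bw_t$ with $4$ in place of $3.5$, which is the claim.
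\end{proof}

\subsection{Regression}

We can now prove the main result.

\begin{theorem}\label{thm:mse}
Let the loss be the squared error, let $\lambda>0$ and $1\le b\le N/2$, and let Assumption~\ref{ass:mse} hold. Put
\[
\omega=1+\frac{12\beta\sqrt{\cL_0}}\lambda,\qquad
M_0=b+\mu+\omega+\frac{\bar r^2}{\cL_0}+\log N+\log\Bigl(1+\frac{\bar\sigma^2}\lambda\Bigr).
\]
There is an absolute constant $C$ with the following property. If $\delta\in(0,1)$, $T\ge(M_0/\delta)^C$ and $\alpha=\omega^{-1}\sqrt{b/(20\mu T)}$, then with probability at least $1-\delta$ Algorithm~\ref{alg:replay} satisfies
\begin{equation}\label{eq:main}
\frac1T\sum_{t<T}\|\lambda\dLM(\bw_t)\|^2\le18\bigl(\lambda+12\beta\sqrt{\cL_0}\bigr)\cL_0\sqrt{\frac\mu{bT}},
\end{equation}
and its average batch size is at most $b+1+\max_{t<T}d_\lambda(\bw_t)$.
\end{theorem}
\begin{proof}
Measure outputs in units of $\sqrt{\cL_0}$ and weights in units of $\sqrt{\cL_0/\lambda}$. The algorithm, $\omega$ and $M_0$ are unchanged, so we may assume $\lambda=\cL_0=1$. Then $\beta\le\omega/12$. Put $\Lambda=\omega^2$ and $V_0=1$, and define
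\[
V(\bw)=\min_{\bx}\ \cL(\bw+\bx)+\tfrac\Lambda2\|\bx\|^2 .
\]
Let $\bx$ be any minimizer and set $\bq(\bw)=-\Lambda\bx$. Using the point $\bw+\bx$ as a competitor at other weights proves \eqref{eq:semiconcave}. We verify (C1)--(C3) with $M$ a fixed power of $M_0$.

Fix $\bw\in\cW$. Let $\br=N^{-1/2}(\Phi_i-y_i)_{i\le N}$ and let $\bJ$ be its Jacobian, so that $\bH=\bJ^\top\bJ$ and $\bg=\bJ^\top\br$. Write $\br_+,\bJ_+$ for their values at $\bw+\bx$. Then
\begin{equation}\label{eq:prox}
\|\br_+\|^2+\Lambda\|\bx\|^2=2V(\bw)\le8 .
\end{equation}
Thus $\cL(\bw+\bx)\le4$. The derivative bounds of Assumption~\ref{ass:mse} therefore hold on the segment from $\bw$ to $\bw+\bx$ and on the unit ball about $\bw$.

\emph{Condition (C1).} We have $\kappa\le\mu/b$, $d_\lambda\le b\kappa\le\mu$, $\|\bH\|\le\bar\sigma^2$ and $\theta_i\ge1/N$. Now use \eqref{eq:logZ}.

\emph{Condition (C2).} By Taylor's theorem, each entry of $\br_B+\bU_B\bx$ has modulus at most $\bar r+4\beta$. Comparing with $\bx$ in \eqref{eq:egn} gives
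\begin{equation}\label{eq:stepsize}
\|\br_B+\bU_B\bd\|^2+\|\bd\|^2\le|B|(\bar r+4\beta)^2+8 .
\end{equation}
Let $\bw'\in\cW$ with $\varepsilon=\|\bw'-\bw\|\le1$, and mark its quantities by primes. Write $\bU_B'=\bU_B+\bE$ and $\br_B'=\br_B+\bU_B(\bw'-\bw)+\chi$, where $\|\bE\|,\|\chi\|\le\beta\sqrt{|B|}\,\varepsilon$. Subtracting the two normal equations gives
\[
(\bI+\bU_B^\top\bU_B)(\bd-\bd')=\bU_B^\top\bU_B(\bw'-\bw)+\bU_B^\top(\chi+\bE\bd')+\bE^\top(\br_B'+\bU_B'\bd').
\]
Hence
\[
\|\bd-\bd'\|\le\varepsilon+\|\chi\|+\|\bE\|\bigl(\|\bd'\|+\|\br_B'+\bU_B'\bd'\|\bigr),
\]
and \eqref{eq:stepsize} at $\bw'$ gives the required bound. Also, $\|\bu_i-\bu_i'\|\le\beta\varepsilon$ and the $\theta_i$ are constant.

\emph{Condition (C3).} Write $\br_+=\br+\bJ\bx+\zeta$, with $\|\zeta\|\le\beta\|\bx\|^2/2\le1/3$. By \eqref{eq:prox},
\[
s\le\|\br_+-\zeta\|^2+\|\bx\|^2\le(\sqrt8+1/3)^2\le10 .
\]
Theorem~\ref{thm:frozen}(c) gives $v\le\bar v:=40\mu/b$.

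Let $\bd_\Lambda=-(\bH+\Lambda\bI)^{-1}\bg$. The optimality condition $\bJ_+^\top\br_++\Lambda\bx=0$ can be written as
\[
(\bH+\Lambda\bI)(\bx-\bd_\Lambda)=(\bJ-\bJ_+)^\top\br_+-\bJ^\top\zeta .
\]
Since $\|(\bH+\Lambda\bI)^{-1}\bJ^\top\|\le1/(2\sqrt\Lambda)$, \eqref{eq:prox} yields
\[
\|\bx-\bd_\Lambda\|\le\frac{\beta\|\bx\|}\Lambda\Bigl(\|\br_+\|+\frac{\sqrt\Lambda\|\bx\|}4\Bigr)\le\frac{3\beta\|\bx\|}\Lambda\le\frac{\|\bx\|}{4\omega}.
\]
Therefore $\|\bx\|\le\frac43\|\bd_\Lambda\|$ and $\|\bx-\bd_\Lambda\|\le\|\bd_\Lambda\|/(3\omega)$. Put $\Gamma=\langle\bd_\Lambda,\dLM\rangle$. Diagonalizing $\bH$ shows that $\|\bd_\Lambda\|^2\le\Gamma$ and $\|\dLM\|^2\le\omega^2\Gamma$. It follows that
\[
\cG=\Lambda\langle\bx,\dLM\rangle\ge\tfrac23\Lambda\Gamma\ge\max\Bigl\{\tfrac23\|\dLM\|^2,\ \frac{3\|\bq\|^2}{8\Lambda}\Bigr\}.
\]
Lemma~\ref{lem:descent} applies, and $\sqrt{320}<18$ gives \eqref{eq:main}.
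\end{proof}

The proof also gives an interpretation of \eqref{eq:main} that does not involve $\bar\sigma$. Each iterate lies within $\frac43\|\dLM\|$ of a point whose gradient has norm at most $\frac43\omega^2\|\lambda\dLM\|$.

For comparison, the leading term of the mini-batch prox-linear bound of Deng and Gao~\cite[Theorem 3.4]{deng} is $L\sqrt{\rho\Delta/(bT)}$. There $L$ is a Lipschitz constant of the sample losses, $\rho$ is of the order of their weak convexity and linearization error, and $\Delta$ is the initial gap. Their assumptions differ from ours and allow nonsmooth losses. For regression the corresponding scales are $L\asymp\bar\sigma\sqrt{\cL_0}$, $\rho\asymp\beta\sqrt{\cL_0}$ and $\Delta\asymp\cL_0$. At $\lambda=\rho$, their expression is \eqref{eq:main} with $\bar\sigma^2/\lambda$ in place of $\mu$. The former grows without bound as the Jacobian is scaled up, while the leverage stays below $N$.

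\subsection{Multi-class Classification}

\begin{theorem}\label{thm:ce}
Let the loss be softmax cross-entropy, let $\lambda>0$ and $1\le b\le N/2$, and let Assumption~\ref{ass:ce} hold. Put
\[
\Lambda=\bar\sigma^2+2\beta,\qquad\bar\kappa=\frac{6\bar\sigma^2}{b\lambda},\qquad
\bar v=\frac{\bar\kappa(1+4\bar\kappa)}\lambda,\qquad\alpha=\sqrt{\frac{2\cL_0}{\Lambda\bar vT}} .
\]
Let $\delta\in(0,1)$, and let $T$ exceed a universal polynomial in $b,\beta,\bar\sigma^{\pm1},\lambda^{\pm1},\cL_0^{\pm1},\log(Nc)$ and $1/\delta$. Then with probability at least $1-\delta$ Algorithm~\ref{alg:replay} satisfies
\[
\frac1T\sum_{t<T}\|\lambda\dLM(\bw_t)\|^2\le\sqrt{\frac{8\lambda\Lambda\cL_0\,\bar\kappa(1+4\bar\kappa)}T},
\]
and it uses on average at most $b+1+\max_{t<T}d_\lambda(\bw_t)\le b+1+\bar\sigma^2/\lambda$ backward passes per iteration.
\end{theorem}
\begin{proof}
The gradient of $\cL$ is $\Lambda$-Lipschitz, so we apply Lemma~\ref{lem:descent} with $V=\cL$, $\bq=\bg$ and $V_0=\cL_0$.

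Since $p_{ik}/(N\theta_{ik})\le3/b$ and $\|\be_k-\bp_i\|^2\le2$, we have $\kappa\le\bar\kappa$. Since $\tr\mathbf Q_i\le1$, we have $d_\lambda\le\log Z\le\tr\bH/\lambda\le\bar\sigma^2/\lambda$. Together with $\theta_{ik}\ge1/(3Nc)$, this gives (C1).

Both $\log p_{ik}$ and $\log\theta_{ik}$ are $2\bar\sigma$-Lipschitz. Thus $\sum_z\|\nabla\theta_z\|\le2\bar\sigma b$. Also $y_{ik}/(N\theta_{ik})\le3/b$. So the vectors $\bu_{ik}$ and
\[
r_{ik}\bu_{ik}=-\frac{y_{ik}}{N\theta_{ik}}\bJ_i^\top(\be_k-\bp_i)
\]
are bounded and Lipschitz, with constants polynomial in $\bar\sigma$ and $\beta$. The formula $\bd=-(\lambda\bI+\sum_{z\in B}\bu_z\bu_z^\top)^{-1}\sum_{z\in B}r_z\bu_z$ now gives (C2).

Finally, $\cG=\|\bg\|_*^2\ge\max\{\lambda\|\dLM\|^2,\|\bg\|^2/(\bar\sigma^2+\lambda)\}$. We also have
\[
\sum_z\theta_zr_z^2\|\bu_z\|_*^2\le\sum_{i,k}\frac{2\bar\sigma^2y_{ik}}{\lambda N^2\theta_{ik}}\le\bar\kappa,\qquad
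\|\bg\|_*^2\le\sqrt2\,\bar\sigma\|\dLM\| .
\]
The second bound in Theorem~\ref{thm:frozen}(c) completes (C3).
\end{proof}

Here $\dLM$ uses the Gauss-Newton matrix of all examples and all classes, although the algorithm only evaluates sampled rows.

\subsection{Unit Steps for Linear Models}

When a linear model fits the data, the learning rate need not be small.

\begin{theorem}\label{thm:linear}
Consider linear regression with $\cL(\bw^*)=0$ and $\bH\succeq h\bI$, $h>0$. Let $\alpha=1$ and $t_0=\lceil\frac12(1+2\kappa)\log Z\rceil$. For all $T\ge0$, Algorithm~\ref{alg:replay} satisfies
\[
\EE\|\bw_T-\bw^*\|^2\le3d\,\exp\Bigl(-\frac{T-t_0}{(1+2\kappa)(2+\lambda/h)}\Bigr)\|\bw_0-\bw^*\|^2 .
\]
\end{theorem}
\begin{proof}
The kernel $P$ does not depend on $\bw$. At each step the error is multiplied by $\bA(B)=\lambda(\bU_B^\top\bU_B+\lambda\bI)^{-1}$, and $0\prec\bA(B)\preceq\bI$. This settles $T\le t_0$. Put $m=h/(h+\lambda)$ and $\gamma=1/(1+2\kappa)$. Theorem~\ref{thm:frozen}(a), applied at every $\bw$, gives $\EE_\pi\bA=\lambda(\bH+\lambda\bI)^{-1}\preceq(1-m)\bI$.

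Work in $L^2(\pi;\rr^{d\times d})$ with the Frobenius inner product. The operator $(\mathcal AX)(B)=\bA(B)X(B)\bA(B)$ satisfies $0\preceq\mathcal A\preceq I$. For constant $\bar X$ we have $\langle\bar X,\mathcal A\bar X\rangle\le\langle\bar X,\bA\bar X\rangle\le(1-m)\|\bar X\|^2$.

Split a unit vector as $X=\bar X+X^\perp$, with $\bar X$ its mean. Put
\[
a=\|X^\perp\|,\qquad y=\|P^{1/2}X^\perp\|,\qquad e=\|(I-\mathcal A)^{1/2}P^{1/2}X\| .
\]
Then $\Delta:=1-\langle X,P^{1/2}\mathcal AP^{1/2}X\rangle=a^2-y^2+e^2$. Theorem~\ref{thm:frozen}(b) gives $y^2\le(1-\gamma)a^2$. Hence $a^2\le\Delta/\gamma$ and $y^2\le(\gamma^{-1}-1)(a^2-y^2)$. The triangle and Cauchy-Schwarz inequalities give $m\|\bar X\|^2\le(e+y)^2\le\Delta/\gamma$. Since $\|\bar X\|^2+a^2=1$, we conclude that
\[
\|P^{1/2}\mathcal AP^{1/2}\|\le1-\Delta_0,\qquad\Delta_0=\frac{\gamma m}{1+m}=\frac{\gamma}{2+\lambda/h}\le\frac12 .
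\]

The density of $B_0$ with respect to $\pi$ is $Z/D(B)$, whose squared norm is at most $Z$. So the density of $B_{t_0}$ has squared norm at most $1+(1-\gamma)^{2t_0}Z\le2$. For $n=T-t_0\ge1$,
\[
\EE\|\bA(B_{T-1})\cdots\bA(B_{t_0})\|_F^2=\EE\tr\bigl[((\mathcal AP)^n\bI)(B_{t_0})\bigr]\le\sqrt2\,d\,(1-\Delta_0)^{n-1}\le3d\,e^{-n\Delta_0}.
\]
The claim follows because $\|\bw_{t_0}-\bw^*\|\le\|\bw_0-\bw^*\|$ on every path.
\end{proof}

Independent batches admit no such bound. Let $d\ge2$ and $\sigma=2^d$, and take the feature vectors
\[
\sigma\be_1,\ \dots,\ \sigma\be_{d-1},\qquad\sigma(\be_1+\dots+\be_{d-1})+\be_d,
\]
together with $N-d$ zero vectors. Let all targets be zero and let $\bw_0=\be_d$. Run EGN on fresh batches only, with any positive dampings and any learning rates in $[0,2]$. Each step lies in the span of its batch and has norm at most $2$.

If the batch misses example $j<d$, the step is orthogonal to $\be_d-\be_j/\sigma$. If it misses example $d$, the step is orthogonal to $\be_d$. In either case the last coordinate moves by at most $2/\sigma$. A batch contains all $d$ examples with probability at most $2^{-d}$. Hence, for $T\le2^{d-2}$, we have $\|\bw_T\|\ge\frac12$ with probability at least $\frac34$.

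On the other hand, the matrix of the $d$ nonzero features and its inverse have squared Frobenius norms at most $2d\sigma^2$ and $2d$. Taking $\lambda=h=\lambda_{\min}(\bH)$ therefore gives $\log Z=O(d^2)$, and $\kappa\le N/b$. By Theorem~\ref{thm:linear}, replay reaches mean squared error $\epsilon$ in $O\bigl(\frac Nb(d^2+\log\frac1\epsilon)\bigr)$ steps, while retaining at most $d$ rows.

\subsection{Limitations}

\paragraph{Equilibrium} The mean direction is exact only at frozen weights and in equilibrium. With moving weights and nonzero residuals, our guarantees need a learning rate of order $T^{-1/2}$. We have not computed or optimized the exponent in the threshold on $T$.

\paragraph{Memory} Replay adds about $d_\lambda$ rows on average. It is economical only when the damping keeps the effective dimension moderate.

\paragraph{Scope} The analysis excludes nonsmooth activations, momentum, line search and adaptive damping. The cross-entropy rate does depend on $\bar\sigma$, and a forward pass still evaluates all logits. We do not claim optimality among methods that use variance reduction or store curvature, and we report no experiments.

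\section{Conclusion}

The correlation between gradient and curvature in EGN does not have to be removed. If a determinantal sample of each batch is retained, the same linear solve produces the full-batch LM direction on average in equilibrium. We proved that one such refresh per update suffices for convergence on smooth nonconvex problems at fixed fresh batch size and damping. For least squares, the rate depends on leverage in place of the Jacobian norm. Obtaining such a rate for cross-entropy, and testing replay in network training, are natural next steps.

\begin{thebibliography}{99}\small
\bibitem{ad} N. Anari and M. Derezi\'nski. Isotropy and log-concave polynomials: accelerated sampling and high-precision counting of matroid bases. \emph{FOCS}, 2020.
\bibitem{alv} N. Anari, Y. P. Liu, and T.-D. Vuong. Optimal sublinear sampling of spanning trees and determinantal point processes via average-case entropic independence. \emph{FOCS}, 2022.
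\bibitem{bmp} A. Benveniste, M. M\'etivier, and P. Priouret. \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.
\bibitem{chafai} D. Chafa\"i. An optimal Poincar\'e inequality for the complex Ginibre log-gas. arXiv:2608.19358, 2026.
\bibitem{field} X. Chen, W. Feng, Y. Yin, and X. Zhang. Rapid mixing of Glauber dynamics via spectral independence for all degrees. \emph{FOCS}, 2021.
\bibitem{chung} J. Chung, M. Chung, J. T. Slagel, and L. Tenorio. Sampled limited memory methods for massive linear inverse problems. \emph{Inverse Problems}, 36, 2020.
\bibitem{davis} D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. \emph{SIAM J. Optim.}, 29, 2019.
\bibitem{deng} Q. Deng and W. Gao. Minibatch and momentum model-based methods for stochastic weakly convex optimization. arXiv:2106.03034, 2021.
\bibitem{surrogate} M. Derezi\'nski, B. Bartan, M. Pilanci, and M. W. Mahoney. Debiasing distributed second order optimization with surrogate sketching and scaled regularization. \emph{NeurIPS}, 2020.
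\bibitem{dm} M. Derezi\'nski and M. W. Mahoney. Distributed estimation of the inverse Hessian by determinantal averaging. \emph{NeurIPS}, 2019.
\bibitem{kpp} M. Derezi\'nski, D. Needell, E. Rebrova, and J. Yang. Randomized Kaczmarz methods with beyond-Krylov convergence. arXiv:2501.11673, 2025.
\bibitem{dw} M. Derezi\'nski and M. K. Warmuth. Unbiased estimates for linear regression via volume sampling. \emph{NeurIPS}, 2017.
\bibitem{reblock} G. Goldshlager, J. Hu, and L. Lin. Worth their weight: randomized and regularized block Kaczmarz algorithms without preprocessing. arXiv:2502.00882, 2025.
\bibitem{sng} G. Goldshlager, J. Hu, and L. Lin. A sketch-and-project analysis of subsampled natural gradient algorithms. \emph{ICML}, 2026. arXiv:2508.21022.
\bibitem{karimi} B. Karimi, B. Miasojedow, E. Moulines, and H.-T. Wai. Non-asymptotic analysis of biased stochastic approximation scheme. \emph{COLT}, 2019.
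\bibitem{egn} M. Korbit, A. D. Adeoye, A. Bemporad, and M. Zanon. Exact Gauss-Newton optimization for training deep neural networks. arXiv:2405.14402, 2024.
\bibitem{fgn} M. Korbit and M. Zanon. Fast Gauss-Newton for multiclass cross-entropy. arXiv:2605.06081, 2026.
\bibitem{kt} A. Kulesza and B. Taskar. Determinantal point processes for machine learning. \emph{Found. Trends Mach. Learn.}, 5, 2012.
\bibitem{leon} C. A. Le\'on and F. Perron. Optimal Hoeffding bounds for discrete reversible Markov chains. \emph{Ann. Appl. Probab.}, 14, 2004.
\bibitem{sophia} H. Liu, Z. Li, D. Hall, P. Liang, and T. Ma. Sophia: a scalable stochastic second-order optimizer for language model pre-training. arXiv:2305.14342, 2023.
\bibitem{lok} J. Lok and E. Rebrova. A subspace constrained randomized Kaczmarz method for structure or external knowledge exploitation. \emph{Linear Algebra Appl.}, 2024.
\bibitem{lyons} R. Lyons. Determinantal probability measures. \emph{Publ. Math. IH\'ES}, 98, 2003.
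\bibitem{mutny} M. Mutn\'y, M. Derezi\'nski, and A. Krause. Convergence analysis of block coordinate algorithms with determinantal sampling. \emph{AISTATS}, 2020.
\bibitem{ren} Y. Ren and D. Goldfarb. Efficient subsampled Gauss-Newton and natural gradient methods for training neural networks. arXiv:1906.02353, 2019.
\end{thebibliography}

\appendix
\section{Proofs and Derivations}

Recall the law $\nu$, its inclusion probabilities $\eta_z$ and the differences $\partial_z$ from the proof of Theorem~\ref{thm:frozen}.

\begin{lemma}\label{lem:poincare}
Every real function $\psi$ on the subsets of $\cZ$ satisfies
\[
\Var_\nu\psi\le2\sum_{z\in\cZ}\eta_z\,\EE_\nu(\partial_z\psi)^2 .
\]
\end{lemma}
\begin{proof}
Stack the rows $\sqrt{\theta_z}\bu_z^\top$ on top of $\sqrt\lambda\,\bI_d$, and multiply on the right by $(\bH+\lambda\bI)^{-1/2}$. The result $\mathbf W$ has $n=|\cZ|+d$ rows and orthonormal columns. Let $\Omega\in\bigwedge^d\rr^n$ be the wedge product of its columns. The squared coordinates $\det(\mathbf W_S)^2$ of $\Omega$ form a law on sets $S$ of size $d$. By the Cauchy-Binet formula, $S\cap\cZ$ has law $\nu$.

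Extend $\psi$ by $\psi(S)=\psi(S\cap\cZ)$, so that $\partial_z\psi=0$ for $z\notin\cZ$. Subtract its mean. Let functions of sets act diagonally on the standard basis of the exterior algebra. Then $\Psi=\psi\Omega$ is orthogonal to $\Omega$, and $\|\Psi\|^2=\Var_\nu\psi$.

Let $\an^*(\bx)$ be exterior multiplication by $\bx$ and let $\an(\bx)$ be its adjoint. Both have norm at most $\|\bx\|$, and
\[
\an(\bx)^2=0,\qquad\an(\by)\an^*(\bx)+\an^*(\bx)\an(\by)=\langle\bx,\by\rangle I .
\]
Let $\bK=\mathbf W\mathbf W^\top$, $\bx_z=\bK\be_z$ and $\by_z=\be_z-\bx_z$. Then $\bx_z\perp\by_z$, and $\|\bx_z\|^2=\eta_z$ for $z\in\cZ$. With sums over all $n$ indices, define on $\bigwedge^d\rr^n$
\[
\mathcal N=\sum_z\an(\bx_z)\an^*(\be_z)=\sum_z\an(\bx_z)\an^*(\bx_z)=\sum_z\an^*(\by_z)\an(\by_z).
\]
The first two sums agree because $\sum_z\bx_z\be_z^\top=\sum_z\bx_z\bx_z^\top=\bK$. To compare the last two, complete the columns of $\mathbf W$ to an orthonormal basis, and take a wedge of $d$ basis vectors. The second sum counts the columns of $\mathbf W$ that are absent from it. The third counts the other basis vectors that are present. These counts are equal. They also show that $\mathcal N\Omega=0$ and $\mathcal N\succeq I$ on $\Omega^\perp$. Put $\Xi=\mathcal N^{-1}\Psi\in\Omega^\perp$.

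Since $\bK$ is symmetric and $\an^*(\bx_z)\Omega=0$,
\[
\sum_z\langle\an^*(\bx_z)\Xi,\psi\,\an^*(\be_z)\Omega\rangle=\sum_z\langle\an^*(\be_z)\Xi,\psi\,\an^*(\bx_z)\Omega\rangle=0 .
\]
Subtract this from $\|\Psi\|^2=\langle\Xi,\mathcal N\Psi\rangle=\sum_z\langle\an^*(\bx_z)\Xi,\an^*(\be_z)\psi\Omega\rangle$. Using $\psi\,\an^*(\be_z)-\an^*(\be_z)\psi=\an^*(\be_z)\,\partial_z\psi$, we obtain
\begin{equation}\label{eq:parts}
\|\Psi\|^2=-\sum_z\langle\an(\be_z)\an^*(\bx_z)\Xi,(\partial_z\psi)\Omega\rangle .
\end{equation}
Next,
\[
\an(\be_z)\an^*(\bx_z)\Xi=\an(\bx_z)\an^*(\bx_z)\Xi-\an^*(\bx_z)\an(\by_z)\Xi .
\]
The two terms are orthogonal, because $\an(\bx_z)^2=0$. The squared norm of the left side is thus at most $\|\bx_z\|^2n_z$, where $n_z=\|\an^*(\bx_z)\Xi\|^2+\|\an(\by_z)\Xi\|^2$. Moreover,
\[
\sum_zn_z=2\langle\Xi,\mathcal N\Xi\rangle=2\langle\Psi,\mathcal N^{-1}\Psi\rangle\le2\|\Psi\|^2 .
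\]
The Cauchy-Schwarz inequality in \eqref{eq:parts} now gives
\[
\|\Psi\|^2\le\sqrt2\,\|\Psi\|\Bigl(\sum_{z\in\cZ}\eta_z\,\EE_\nu(\partial_z\psi)^2\Bigr)^{1/2},
\]
which proves the lemma.
\end{proof}

\end{document}
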